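# The Convergence Curve of the Suitable Affine Subspace Method on Random Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract**—The suitable affine subspace method (Wolfe's method), started at a fixed vertex and always inserting the most violated vertex, is studied on a random simplex with $N$ vertices in $\mathbb R^{N+1}$. All coordinates are independent. The first $N$ have a common even log-concave law of unit variance, and the last is uniform on a subinterval of $[-1,1]$. This covers Nurminskii's test problems. For large $N$, with probability at least $1-\varepsilon$, the method is shown to stop after $T\asymp N$ iterations, and its relative error at every iteration $k$ is shown to be of exact order $(1-k/T)^3\sqrt{T/(k+1)}$. The constants depend only on $\varepsilon$ and the common law.

**Keywords:** projection, minimum-norm element, random simplex, Wolfe's method, convergence rate.

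## 1. INTRODUCTION

Projection onto a simplex given by its vertices is a basic operation of convex optimization. It is also quite general, since linear programming reduces to it in strongly polynomial time [3]. The affine subspace method (ASM) of [1] solves this problem by a finite sequence of projections onto affine hulls of faces. On simplices, it coincides with Wolfe's method [2].

In [1], the convergence of ASM was described as higher than linear, although the estimate given there involves only an unspecified factor $\rho<1$. Experiments on random simplices showed more. The error fell quickly at the start, nearly geometrically in the middle of the run, and quickly again at the end. The picture hardly changed when the data were rescaled. The dependence of the factor on the dimension and parameters was left open.

Later work gave a linear rate for Wolfe's method in terms of the pyramidal width [5]. For the related Lawson–Hanson method, it gave a termination bound in terms of circuit imbalances [6]. The width of a random simplex was estimated in [7]; for a standard Gaussian simplex in $\mathbb R^n$, this guarantees a factor of $1-cn^{-5}$. On general polytopes, the method can take exponentially many iterations [3], even when it always inserts the most violated vertex [4]. None of these results describes the curve observed in [1].

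The aim of this paper is to determine that curve, from the first iteration to the last, up to constant factors. We use the most violated vertex and a class of random simplices containing the tests of [1]. If $T$ is the number of iterations, then, in high dimension and with probability close to one,

$$\frac{\|z^k\|-\|z^*\|}{\|z^*\|}\asymp\Big(1-\frac kT\Big)^3\sqrt{\frac{T}{k+1}},\qquad 0\le k\le T,$$

and $T$ is of the order of the dimension. Thus, in a cumulative sense made precise in Section 5, the factor at iteration $k$ is $\exp\big(-\frac1{2(k+1)}-\frac3{T-k}\big)$.

One half of this law says that few iterations remain once the error is small. It follows from a support-counting argument of the kind used for greedy sparse approximation [9], combined with an estimate of how nearly degenerate the solution can be. The harder half says that the method cannot finish sooner. For this, we study the region in which vertices not yet inserted may lie, and show that enough of it remains to be searched. For orthogonal matching pursuit with Gaussian data, unused columns can be studied through Brownian motion, because the projections are nested [10]. Deletions destroy this structure in ASM. We replace it by a Hölder estimate for the trajectory and a small-ball inequality for log-concave measures.

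## 2. BASIC CONCEPTS AND NOTATIONS

Let $\mathbb E=\mathbb R^{N+1}$, with scalar product $xy$ and norm $\|x\|$. The vector of the first $N$ coordinates of $x$ is denoted by $x'$. We consider the problem

$$\min_{z\in X}\|z\|=\|z^*\|,\qquad X=\operatorname{co}\{x^1,\dots,x^N\}.\tag{1}$$

**Definition 1.** Fix a random variable $\xi$ with an even log-concave density and unit variance. Let $\mu$ be the law of $(\xi_1,\dots,\xi_N,t)$, where the components are independent, the $\xi_j$ are copies of $\xi$, and $t$ is uniform on a subinterval of $[-1,1]$. The subinterval may depend on $N$ or be a single point. We call $X$ a *random simplex* if its vertices are independent with law $\mu$.

We use the following standard facts (see [12]). Linear images of a log-concave measure, and its restrictions to convex sets, are log-concave. A real log-concave variable $Y$ with mean zero and unit variance has density at most 1 and satisfies $\mathsf P(|Y|>r)\le e^{1-r}$. Hence, if $x$ has law $\mu$, then

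$$\text{the density of } xw \text{ is at most } 1/\|w'\|,\qquad \mathsf E|xw|^q\le C_q\|w\|^q\quad(q\ge1).\tag{2}$$

If $Y$ is also even, it is unimodal, so $\mathsf E[Y^2;|Y|\le3/2]\le3/4$. The Cauchy–Schwarz inequality then gives

$$\mathsf P(Y>3/2)\ge 1/(32\,\mathsf EY^4)\ge c_0>0.\tag{3}$$

**Definition 2.** For a nonempty index set $I$, let $z(I)$ be the minimum-norm element of $\operatorname{aff}\{x^i,i\in I\}$. Following [1], we call $I$ a *suitable basis* if $z(I)\in\operatorname{co}\{x^i,i\in I\}$.

Almost surely, the vectors $(x^i)'$ are linearly independent. By (2), the numbers $x^iz(I)$, $i\notin I$, are almost surely distinct and different from $\|z(I)\|^2$. In particular, no barycentric coordinate of any $z(I)$ vanishes. We assume these properties throughout.

Equip $\mathbb R^N$ with the scalar product $\langle u,\tilde u\rangle=N^{-1}\sum_i u_i\tilde u_i$ and its norm $\|u\|_N$. Let $\mathbf 1=(1,\dots,1)$, and let $u_J$ be $u$ with the coordinates outside $J$ replaced by zeros. Define

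$$Vu=\frac1N\sum_iu_ix^i,\qquad V'u=(Vu)',\qquad Q(u)=\|Vu\|^2-2\langle \mathbf 1,u\rangle,\qquad h(u)=\mathbf 1-V^*Vu,$$

where $(V^*v)_i=x^iv$.

Put $v(I)=z(I)/\|z(I)\|^2$, and define $u(I)$ by $Vu(I)=v(I)$. Then $h(u(I))$ vanishes on $I$. Thus $u(I)$ minimizes $Q$ among vectors supported on $I$, and

$$\langle\mathbf 1,u(I)\rangle=\|v(I)\|^2=-Q(u(I)).$$

The basis $I$ is suitable exactly when $u(I)\ge0$.

Let $I^*$, $u^*$, and $v^*$ correspond to $z^*$. The slack vector $s=-h(u^*)$ is nonnegative and vanishes on $I^*$. Expanding the square gives

$$Q(u)-Q(u^*)=\|Vu-v^*\|^2+2\langle s,u\rangle.\tag{4}$$

Finally, let $I$ and $\tilde I$ be suitable bases, with vectors $u,v$ and $\tilde u,\tilde v$. Put $\theta=\max_ih_i(u)$ and $R=\tilde I\setminus I$. Then

$$\|\tilde v\|^2-\|v\|^2+\|\tilde v-v\|^2=2\langle\tilde u,h(u)\rangle\le2\theta\sqrt{|R|/N}\,\|\tilde u_R\|_N.\tag{5}$$

## 3. THE AFFINE SUBSPACE METHOD

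In [1], any vertex violating the optimality conditions may be inserted. We choose the most violated one, as in [2].

**Initialization.** Set $I_0=\{1\}$ and $k=0$.

**Step 1.** *Projection.* Compute $z^k=z(I_k)$, $v^k=v(I_k)$, $u^k=u(I_k)$, and $\theta_k=\max_i(1-x^iv^k)$.

**Step 2.** *Choice of a vertex.* If $\theta_k=0$, set $T=k$ and stop, since $z^k=z^*$. Otherwise, let $i_k$ attain the maximum, and set $J=I_k\cup\{i_k\}$ and $w=z^k$.

**Step 3.** *Inner iteration.* Move $w$ toward $z(J)$ until it reaches $z(J)$ or is about to leave $\operatorname{co}\{x^i,i\in J\}$. In the second case, delete from $J$ the indices of the vanishing barycentric coordinates of $w$, and repeat Step 3.

**Step 4.** Set $I_{k+1}=J$, increase $k$ by one, and return to Step 1.

We measure progress by

$$g_k=Q(u^k)-Q(u^*)=\|v^*\|^2-\|v^k\|^2.$$

In the variables $u$, the method takes the form of the dual method of [8]. This gives an estimate that holds however many vertices are deleted.

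**Lemma 1.** *For $k<T$, we have $g_k-g_{k+1}\ge\theta_k^2/\|x^{i_k}\|^2$.*

**Proof.** Put $j=i_k$. We claim that, at the start of each pass of Step 3, $j\in J$ and $w$ has a positive multiple $Vu$ such that $h(u)$ vanishes on $J\setminus\{j\}$ and $\eta=h_j(u)>0$. Initially, this holds with $u=u^k$ and $\eta=\theta_k$.

Let $d=u(J)-u$. On $J$, we have $V^*Vd=h(u)$. Therefore,

$$\|Vd\|^2=\eta d_j/N,\qquad \eta=x^jVd\le\|x^j\|\,\|Vd\|,$$

and $d_j>0$. The segments $[w,z(J)]$ and $[Vu,v(J)]$ meet the same rays from the origin in the same order. Hence the pass replaces $u$ by $u+rd$, where $0<r\le1$, and $r=1$ only in the last pass. This increases $u_j$ and multiplies $h$ on $J$ by $1-r$, so the claim persists.

Since $u(J)$ minimizes $Q$ on its support, the pass decreases $Q$ by

$$\big(1-(1-r)^2\big)\|Vd\|^2\ge\frac{\eta^2-((1-r)\eta)^2}{\|x^j\|^2}.$$

The numerators telescope to $\theta_k^2$. ∎

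## 4. CONVERGENCE OF THE METHOD ON A RANDOM SIMPLEX

Let $\Delta_k=(\|z^k\|-\|z^*\|)/\|z^*\|$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$, there are positive constants $c$, $C$, and $N_0$, depending only on $\varepsilon$ and the law of $\xi$, with the following property. If $N\ge N_0$ and the method of Section 3 is applied to a random simplex, then, with probability at least $1-\varepsilon$,*

$$cN\le T\le CN,\tag{6}$$

$$c\Big(1-\frac kT\Big)^3\sqrt{\frac T{k+1}}\le\Delta_k\le C\Big(1-\frac kT\Big)^3\sqrt{\frac T{k+1}}\quad\text{for all }0\le k\le T,\tag{7}$$

$$\Delta_{k+1}\le\Big(1-\frac c{\min\{k+1,\,T-k\}}\Big)\Delta_k\quad\text{for all }0\le k<T.\tag{8}$$

The proof occupies the rest of this section. Throughout, $N$ is large, and $c$ and $C$ denote positive constants of the stated kind, which may change from line to line.

### 4.1. Properties of the simplex

The next proof uses sign symmetry, as in [14], and enlargement of the sample, as in [15].

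**Lemma 2.** *There are constants $a,\beta,\chi\in(0,1)$ such that, with probability tending to one as $N\to\infty$:*

(a) *$\|Vu\|\le4\|u\|_N$ for all $u$;*

(b) *$\|V'u\|\ge a\|u\|_N$ if $u\ge0$ or if $u$ has at least $\beta N/4$ zero coordinates;*

(c) *$\|z^*\|\le1.45$, and every suitable basis has at most $(1-\beta)N$ elements;*

(d) *for every nonempty $I$, any interval of length $\chi\|v(I)'\|$ contains at most $a^2N/9$ of the numbers $x^iv(I)$, $i\notin I$.*

**Proof.** The norm of an $N\times N$ matrix with i.i.d. centered entries of unit variance and finite fourth moment is $(2+o(1))\sqrt N$ in probability [13]. We may therefore assume that $\|V'u\|\le3\|u\|_N$. Since $|t|\le1$, this gives (a).

*Vectors with many zeros.* Fix $\gamma>0$. If $\|u\|_N=1$, the coordinates of $\sqrt N\,V'u$ are independent with densities at most 1. A volume estimate gives $\mathsf P(\|V'u\|\le4\eta)\le(20\eta)^N$. The unit vectors with at least $\gamma N$ zeros have an $\eta$-net of size at most $2^N(3/\eta)^{(1-\gamma)N}$. Thus $\|V'u\|\ge\eta$ for all these vectors, except with probability $(120\eta^\gamma)^N$. This tends to zero for a sufficiently small constant $\eta=a(\gamma)$.

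*Nonnegative vectors.* Put $a_0=a(1/20)$ and $m=\lceil N/20\rceil$. Let $L$ be spanned by the right singular vectors of $V'$ with singular values below $a_0$. No nonzero vector of $L$ has $m$ zeros, so $\dim L\le m$.

Suppose that $u\ge0$, $\|u\|_N=1$, and $\|V'u\|\le a_1$. Its projection $\bar u$ onto $L$ satisfies $\|u-\bar u\|_N\le a_1/a_0$. For $Z=\{i:\bar u_i\le0\}$, it follows that $\|u_Z\|_N\le a_1/a_0$. If $|Z|\ge m$, then

$$a_0-a_1\le\|V'(u-u_Z)\|\le a_1+3a_1/a_0,$$

which is false for a sufficiently small constant $a_1$. Hence $L$ contains a vector with fewer than $m$ nonpositive coordinates.

Changing signs of columns of $V'$ preserves its law and the preceding bounds. By Sauer's lemma, there are at most $B=\sum_{i\le m}\binom Ni$ sets of the form $\{i:\bar u_i>0\}$ with $\bar u\in L$. Consequently, at most $B^2\le2^{0.6N}$ of the $2^N$ sign choices admit such a vector. This proves (b) for $u\ge0$, with constant $a_1$. In particular, $\|z'\|\ge a_1$ on $X$, since each $z\in X$ equals $Vu$ with $u\ge0$ and $\langle\mathbf 1,u\rangle=1$.

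*Proof of* (c). By Chebyshev's inequality, $\|V'\mathbf 1\|\to1$ in probability. For small $\beta$ and $|I|\ge(1-\beta)N$, the centroid of the vertices in $I$ therefore has norm at most

$$\frac{\sqrt2+o(1)+4\sqrt\beta}{1-\beta}\le1.45.$$

This bounds both $\|z^*\|$ and $\|z(I)\|$. Suppose that such an $I$ is suitable, and write $z(I)=z=(z',\bar t)$. For an independent point $x=(x',t)$ with law $\mu$,

$$xz-\|z\|^2=\|z'\|(Y-\|z'\|)+\bar t(t-\bar t),\qquad Y=x'z'/\|z'\|.$$

This is positive if $Y>3/2$ and $|t-\bar t|\le a_1/20$. Since $\bar t$ belongs to the range of $t$, (3) gives

$$\mu\{x:xz(I)>\|z(I)\|^2\}\ge p_0:=c_0a_1/40.$$

Let $A_I$ be the event that $I$ is suitable and satisfies the last inequality. It depends only on the $r=|I|$ vertices in $I$. Take $r+M$ independent points with law $\mu$. For each $r$-subset $\tilde I$, consider the event that $A_{\tilde I}$ holds and the other $M$ points lie in the corresponding open half-space. Its probability is at least $p_0^M\mathsf P(A_I)$. These events are disjoint, because $\tilde I$ is then exactly the set of points on the supporting hyperplane determined by the minimum-norm element of the whole convex hull. Hence

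$$\mathsf P(A_I)\le p_0^{-M}\binom{r+M}M^{-1}\le\Big(\frac M{p_0r}\Big)^M.$$

For $r\ge N/2$ and $M=\lfloor p_0N/4\rfloor$, this is at most $2^{-M}$. If $\beta$ is small enough, a union bound over $|I|\ge(1-\beta)N$ proves (c). Taking $a=\min\{a_1,a(\beta/4)\}$ completes (b).

*Proof of* (d). Fix $I$ and $r=\lfloor a^2N/9\rfloor+1$ indices outside it. By (2), the corresponding numbers all lie within $\chi\|v(I)'\|$ of the first with probability at most $(2\chi)^{r-1}$. There are at most $4^N$ choices, so a small constant $\chi$ suffices. ∎

The vector $y=u^*+s$ measures strict complementarity. Its $m$ smallest coordinates cannot all be much smaller than $m/N$.

**Lemma 3.** *With probability at least $1-\varepsilon-o(1)$, the conclusions of Lemma 2 hold and*

$$\|y_J\|_N^2\ge c(|J|/N)^3\quad\text{for every index set }J.\tag{9}$$

**Proof.** It suffices to treat $1\le m=|J|\le N/2$. Let $z^J$ solve (1) with the vertices in $J$ removed, and let $u^J$ and $v^J$ be the corresponding vectors. On the event of Lemma 2, the centroid of the remaining vertices has norm at most 6. Thus $\|(v^J)'\|\ge a/36$.

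The vector $u^J$ minimizes $Q$ over nonnegative vectors vanishing on $J$. By (4),

$$\|v^J-v^*\|^2\le Q(u^*-u^*_J)-Q(u^*)=\|Vu_J^*\|^2\le16\|y_J\|_N^2.$$

It follows that $\|(V^*v^J-\mathbf 1)_J\|_N\le17\|y_J\|_N$. Therefore, $\|y_J\|^2_N\le\eta^2(m/N)^3$ implies

$$\sum_{i\in J}(x^iv^J-1)^2\le m(17\eta m/N)^2.$$

Condition on the vertices outside $J$, assuming only that $\|(v^J)'\|\ge a/36$. The $m$ variables $x^iv^J$ are independent with densities at most $36/a$. Hence the last event has probability at most $(C\eta m/N)^m$. Summation over $J$ gives at most $\sum_{m\ge1}(Ce\eta)^m$, which is below $\varepsilon$ for small $\eta$. ∎

We call a simplex *typical* if it satisfies (a)–(d) and (9). For such a simplex,

$$\|x^i\|^2\le16N,\qquad 2/3\le\|v^*\|\le1/a,\qquad\|v^k-v^*\|^2\le g_k\le1/a^2.\tag{10}$$

### 4.2. Progress and regularity of the trajectory

**Lemma 4.** *For a typical simplex, (6) holds and, for $0\le k\le T$,*

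$$\theta_k\ge cg_k^{1/3},\qquad g_k\ge c\Big(\frac{T-k}N\Big)^3,\qquad c\,\frac{k+1}N\le\|v^k\|^2\le C\,\frac{k+1}N.\tag{11}$$

*Moreover, for $k<T$,*

$$g_k-g_{k+1}\ge\frac{\theta_k^2}{16N}\ge\frac{cg_k^{2/3}}N.\tag{12}$$

**Proof.** By (c) and (9), there are at least $\beta N/2$ indices outside $I^*$ with $s_i\ge c$. Since $2\langle s,u^k\rangle\le g_k$, at least half of them have $u_i^k\le Cg_k$. Denote this set by $Z$. The vector $u^k-u^*-u^k_Z$ vanishes on $Z$, so (a), (b), and (10) give

$$a\|u^k-u^*-u^k_Z\|_N\le\sqrt{g_k}+Cg_k\le C\sqrt{g_k}.$$

For $R=I^*\setminus I_k$, we obtain $\|u_R^*\|_N\le C\sqrt{g_k}$. Then (9) gives $|R|/N\le Cg_k^{1/3}$. Substitution into (5) yields $g_k\le C\theta_kg_k^{2/3}$. This proves the first inequality in (11) and, by Lemma 1, also (12).

It follows that

$$g_k^{1/3}-g_{k+1}^{1/3}\ge\frac{g_k-g_{k+1}}{3g_k^{2/3}}\ge\frac cN.$$

Summing proves the second inequality in (11) and $T\le CN$.

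Since $|I_k|\le k+1$,

$$\|v^k\|^2=\langle\mathbf 1,u^k\rangle\le\sqrt{(k+1)/N}\,\|v^k\|/a.$$

This proves the upper bound on $\|v^k\|^2$. Taking $k=T$ gives $T\ge cN$.

Finally, $\|v^0\|^2\ge1/(16N)$. As long as $\|v^k\|^2\le2/9$, we have $g_k\ge2/9$, so (12) increases $\|v^k\|^2$ by at least $c/N$ per iteration. Together with $k\le CN$, this proves the lower bound. ∎

**Lemma 5.** *There is a constant $\alpha>0$ such that, for a typical simplex and any fixed $0<\gamma\le\beta/2$,*

$$\|v^l-v^j\|\le C_\gamma\Big(\frac{l-j}N\Big)^\alpha,\qquad\gamma N\le j\le l\le T.$$

**Proof.** Write $D(k,j)=g_k-g_j$. If $0\le j-k\le\beta N/2$, then $u^j-u^k$ has at least $\beta N/2$ zeros. Also, $|I_j\setminus I_k|\le j-k$. By (5) and (b),

$$D(k,j)+\|v^j-v^k\|^2\le C\theta_k\sqrt{(j-k)/N}\,\|v^j-v^k\|.$$

Since $D(k,j)\ge0$, this implies

$$D(k,j)+\|v^j-v^k\|^2\le C\theta_k^2(j-k)/N.\tag{13}$$

Let $l\ge\gamma N$ and $1\le m\le\gamma N/2$. Choose $k\in[l-2m,l-m)$ with the smallest $\theta_k$. By (12), $m\theta_k^2/(16N)\le D(l-2m,l-m)$. Applying (13) with $j=l-m$ and $j=l$, we obtain

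$$D(l-m,l)+\|v^l-v^{l-m}\|^2\le C_1D(l-2m,l-m).\tag{14}$$

In particular,

$$D(l-m,l)\le\frac{C_1}{C_1+1}D(l-2m,l).$$

Define $\alpha$ by $2^{-2\alpha}=C_1/(C_1+1)$. Keep doubling the interval while its length does not exceed $\gamma N$. Since $D\le a^{-2}$, this gives $D(l-2m,l)\le C(m/(\gamma N))^{2\alpha}$. Now (14) proves the assertion for $l-j\le\gamma N/2$. For larger differences, it follows from (10). ∎

### 4.3. The unexplored region

For $0\le k\le T+1$, define the convex set

$$K_k=\{x:xv^l>1-\theta_l\ \text{ for all } l<k\},$$

and put $K_k=K_{T+1}$ for larger $k$. Since $\theta_T=0$, every $x\in K_{T+1}$ satisfies $xv^*>1$.

For $0<\theta\le1$, let $\tau=\tau(\theta)$ be the first index with $\theta_\tau\le\theta$. Put

$$\tilde\theta_l=\max\{\theta_l,\theta\},\qquad K^\theta=\{x:xv^l>1-\tilde\theta_l\ \text{ for all }l\le\tau\}.$$

Thus $K_{\tau+1}\subset K^\theta\subset K_\tau$.

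We first show that $m$ iterations remove measure only of order $m/N$. The argument is a form of Tukey's statistically equivalent blocks [11], and it does not assume that the simplex is typical.

**Lemma 6.** *There is an event $G$ of probability at least $1-\varepsilon$ such that, for any fixed $\theta$ and integer $m\ge1$, each of the events*

$$G\cap\Big\{1-\mu(K_m)>\frac{8m}{\varepsilon N}\Big\},\qquad G\cap\Big\{\mu(K^\theta\setminus K_{\tau+m})>\frac{8m}{\varepsilon N}\Big\}$$

*has probability at most $e^{-m}$.*

**Proof.** Call $x^1,x^{i_0},\dots,x^{i_{k-1}}$ the vertices *used* before iteration $k$, and let $F_k$ be the number of other vertices. The history at time $k$ consists of the inserted indices, the positions of the used vertices, and the fact of stopping, if it has occurred. Before stopping, it determines $v^0,\dots,v^k$ and $K_k$.

Up to null sets, a history occurs exactly when its used vertices would generate it by themselves and all other vertices lie in $K_k$. Conditionally on the history, the unused vertices are therefore independent with law $\mu(\cdot\mid K_k)$.

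Iteration $k$ enlarges the half-space $\{x:xv^k\le r\}$ until it meets a vertex. Parametrize this sweep by the fraction of $\mu(K_k)$ covered. By (2), the unused vertices occupy $F=F_k$ independent uniform positions in $[0,1]$. The first used vertex occupies a position $b$ determined by the history. The swept fraction

$$S=1-\mu(K_{k+1})/\mu(K_k)$$

is the least of these $F+1$ numbers. For $F\ge1$, conditionally on the history,

$$\mathsf E\,\frac{1-S}{F_{k+1}+1}=\frac{(1-b)^{F+1}}{F+1}+\int_0^b\frac{1-r}{F}\,F(1-r)^{F-1}dr=\frac1{F+1}.$$

If $F=0$ or the method has stopped, $M_k=\mu(K_k)/(F_k+1)$ cannot increase. Thus $M_k$ is a nonnegative supermartingale with $M_0=1/N$. By the maximal inequality, the event $G=\{\sup_kM_k\le1/(\varepsilon N)\}$ has probability at least $1-\varepsilon$.

Put $Y_k=(F+1)S$, with $Y_k=0$ after stopping or if $\mu(K_k)=0$. For $F\ge1$, the conditional probability that $Y_k>r$ is at most $e^{-r/2}$. For $F=0$, we have $Y_k\le1$. In all cases, the conditional mean of $e^{Y_k/4}$ is at most 2. Hence

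$$\mathsf P(Y_0+\dots+Y_{m-1}>8m)\le(2e^{-2})^m\le e^{-m}.$$

On $G$, we have $\mu(K_k\setminus K_{k+1})=M_kY_k\le Y_k/(\varepsilon N)$. This proves the first assertion.

For the second, condition on $\tau=k$ and the history at time $k$. The unused vertices are then independent with law $\mu(\cdot\mid K^\theta)$. Repeat the last argument for the next $m$ sweeps, starting the first from $K^\theta$ and using $\mu(K^\theta)/(F_\tau+1)\le M_\tau$. ∎

### 4.4. The measure that remains to be removed

We now prove that $\mu(K^\theta\setminus K_{T+1})\ge c\theta$. The first tool is a small-ball inequality that requires no symmetry about the center.

**Lemma 7.** *Let $K$ be convex. Let $f$ be a probability density with respect to $\mu$ that vanishes outside $K$, has mean $p$, and satisfies $\int f^2d\mu\le B$. Denote by $H(w)$ the entropy, under $f\,d\mu$, of the integer nearest to $xw$. Then, for every finite $W\subset\mathbb E$,*

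$$\mu\{x\in K:|(x-p)w|\le1\text{ for all }w\in W\}\ge B^{-1}\exp\Big(-\sum_{w\in W}H(w)\Big).$$

*Moreover, $H(w)\le C_{B,q}\|w\|^q$ for every $q\ge1$, and $H(w)\le\ln\|w\|+C_B$ if $\|w\|\ge1$.*

**Proof.** Let $Z$ be the integer nearest to $xw$, and let $m$ be the mean of $|Z|$ under $f\,d\mu$. Comparing $|Z|$ with a geometric variable and allowing for the sign gives

$$H(w)\le\ln(1+m)+m\ln(1+1/m)+\min\{m,1\}\ln2\le\min\{C\sqrt m,\ \ln(1+m)+2\}.$$

For every $r\ge1$, we have $|Z|\le(2|xw|)^r$. Thus $m\le C_r\sqrt B\,\|w\|^r$ by (2) and the Cauchy–Schwarz inequality. Taking $r=2q$ and $r=1$ proves the entropy bounds.

Let $\varphi(b)=\mu\{x\in K:|(x-b)w|\le1\text{ for all }w\in W\}$. This function is log-concave, because the restriction of $\mu$ to $K$ is log-concave. Partition $K$ into cells according to the integers nearest to $xw$, $w\in W$. Let $\mu_i$ and $\nu_i$ be the measures of cell $i$ under $\mu$ and $f\,d\mu$.

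On cell $i$, we have $\varphi\ge\mu_i$. Jensen's inequality gives

$$\ln\varphi(p)\ge\sum_i\nu_i\ln\mu_i=\sum_i\nu_i\ln\nu_i-\sum_i\nu_i\ln\frac{\nu_i}{\mu_i}.$$

The first sum on the right is at least $-\sum_wH(w)$, by subadditivity of entropy. The second is at most $\ln\sum_i\nu_i^2/\mu_i\le\ln B$. ∎

The next lemma supplies centers close to $z^*$.

**Lemma 8.** *For every $\omega>0$, there are constants $\omega_0,B>0$ with the following property. Suppose that the simplex is typical, $K$ is convex, $\mu(K)\ge1-\omega_0$, and $|b-1|\le\omega_0$. Then there is a density $f$ as in Lemma 7 whose mean satisfies $\|p-z^*\|\le\omega$ and $pv^*=b$.*

**Proof.** Write $z^*=(z',\bar t)$, and put $\omega_1=\min\{\omega/4,1/30\}$. For $|r-1|\le\omega_1$, all coordinates of $rz'$ have absolute value at most $3/2$.

Define a product measure $\nu_r$ as follows. Its $j$th factor is a mixture of the law of $\xi$ and that law conditioned on $\xi>3/2$ (on $\xi<-3/2$ if $z'_j<0$). The conditioned law receives weight

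$$r|z'_j|/\mathsf E[\xi\mid\xi>3/2]\le1.$$

This factor has mean $rz'_j$. By (3), its density relative to the law of $\xi$ has second moment at most $1+C(z'_j)^2$. The last factor is the law of $t$ conditioned on $|t-\bar t|\le\omega_1a^2/2$. The density $f_r=d\nu_r/d\mu$ therefore satisfies $\int f_r^2d\mu\le B_1$, with $B_1$ independent of $N$.

The mean $p_r$ of $\nu_r$ is within $\omega/2$ of $z^*$. Since $\|z'\|\ge a$ and $\|z^*\|\le3/2$,

$$\pm(p_{1\pm\omega_1}v^*-1)\ge\omega_1a^2/5.$$

For every unit vector $w$, Hölder's inequality and (2) give

$$\int_{\mathbb E\setminus K}(1+|xw|)f_r\,d\mu\le C\sqrt{B_1}\,\omega_0^{1/4}.$$

Choose $\omega_0\le\omega_1a^2/10$ sufficiently small. Then $\nu_r(K)\ge1/2$, and conditioning on $K$ changes $p_r$ by at most $\omega/2$ and $p_rv^*$ by at most $\omega_1a^2/10$. The conditioned mean is continuous in $r$, so some $r$ gives $pv^*=b$. We may take $B=4B_1$. ∎

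The last lemma combines these tools with chaining, as is done for Gaussian small balls in [16].

**Lemma 9.** *There is a constant $\gamma>0$ with the following property. Put $k_0=\lceil\gamma N\rceil$. If the simplex is typical and*

$$1-\mu(K_{k_0})\le8k_0/(\varepsilon N),\tag{15}$$

*then $\mu(K^\theta\setminus K_{T+1})\ge c\theta$ for all $0<\theta\le1$.*

**Proof.** *Position of $z^*$.* Let $\lambda_i$ be the barycentric coordinates of $z^*$. By (b) and (c), $\|N\lambda\|_N\le3/(2a)$. Thus any $a^2N/9$ or fewer indices carry total weight at most $1/2$. Consider

$$z^*v^l-(1-\theta_l)=\sum_i\lambda_i\big(x^iv^l-(1-\theta_l)\big).$$

All differences on the right are nonnegative, and those with $i\in I_l$ equal $\theta_l$. By (d), all but $a^2N/9$ of the others are at least $\chi\|(v^l)'\|\ge\chi a\|v^l\|/4$. Hence the sum is at least $c_1\min\{\theta_l,\|v^l\|\}$, where $c_1=\chi a/8$. Adding $\tilde\theta_l-\theta_l$ gives

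$$z^*v^l-(1-\tilde\theta_l)\ge c_1\min\{\tilde\theta_l,\|v^l\|\}.\tag{16}$$

Also, by (10) and (11), there is $C_2\ge1$ such that

$$\|v^l-v^*\|^{2/3}\le C_2\min\{\tilde\theta_l,1\},\qquad\|v^l-v^*\|\le C_2\tilde\theta_l.\tag{17}$$

*Choice of a center.* Take $\omega=c_1/(4C_2)$ in Lemma 8. Next choose $\gamma\le\beta/2$ so small that $k_0\le T$, by (6), and $8k_0/(\varepsilon N)\le\omega_0$. Let $\eta\le\min\{\omega_0/2,c_1/8\}$ be a positive constant, to be fixed last.

Lemma 8, with $K=K_{k_0}$, gives a center $p$ such that $\|p-z^*\|\le\omega$ and $pv^*=1-2\eta\theta$. Since $z^*v^*=1$,

$$|(p-z^*)v^l|\le\min\{\omega\|v^l\|,\ \omega\|v^l-v^*\|+2\eta\theta\}\le\tfrac12c_1\min\{\tilde\theta_l,\|v^l\|\}.$$

For $l\ge k_0$, (11) gives $\|v^l\|\ge c\sqrt\gamma$. Therefore, by (16),

$$pv^l-(1-\tilde\theta_l)\ge c_2\min\{\tilde\theta_l,1\},\qquad k_0\le l\le T,\tag{18}$$

where $c_2$ does not depend on $\eta$ or $\theta$.

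*A neighborhood of the center.* The finite set $\Gamma=\{v^l-v^*:k_0\le l\le T\}$ contains zero and lies in the ball of radius $1/a$. By Lemma 5 and (6), for each $j\ge0$ it contains a $(2^{-j}/a)$-net that includes zero and has at most $C2^{j/\alpha}$ points.

For $w\in\Gamma$, choose a net point $\pi_j(w)$ within $2^{-j}/a$ of $w$, taking zero whenever possible. Then $\pi_0(w)=0$, and $\pi_j(w)=w$ for large $j$. Let $W$ consist of $v^*/(\eta\theta)$ and the nonzero vectors

$$\eta^{-1}2^{2j/3}\big(\pi_{j+1}(w)-\pi_j(w)\big),\qquad w\in\Gamma,\quad j\ge0.$$

At level $j$, there are at most $C2^{2j/\alpha}$ such vectors, each of norm at most $C\eta^{-1}2^{-j/3}$. Using Lemma 7 with $q>\max\{1,6/\alpha\}$, we find that their entropies sum to at most $C_\eta$ over all levels. The entropy for $v^*/(\eta\theta)$ is at most $\ln(1/\theta)+C_\eta$. Thus the set

$$\Omega=\{x\in K_{k_0}:|(x-p)w|\le1\text{ for all }w\in W\}$$

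has measure at least $c_\eta\theta$.

Let $x\in\Omega$ and $w\in\Gamma$. The increment $\pi_{j+1}(w)-\pi_j(w)$ vanishes unless $2^{-j}<2a\|w\|$. Summing over $j$ gives $|(x-p)w|\le5\eta\|w\|^{2/3}$. By (17), for $k_0\le l\le T$,

$$|(x-p)v^l|\le\eta\theta+5\eta\|v^l-v^*\|^{2/3}\le\eta(1+5C_2)\min\{\tilde\theta_l,1\}.$$

Fix $\eta$ so that $\eta(1+5C_2)<c_2$. By (18), $x$ satisfies the inequalities defining $K^\theta$ with $l\ge k_0$. It satisfies the earlier ones because $x\in K_{k_0}$. On the other hand, $xv^*\le1-\eta\theta<1$, so $x\notin K_{T+1}$. Hence $\Omega\subset K^\theta\setminus K_{T+1}$. ∎

### 4.5. Proof of Theorem 1

Let $c_3$ be the constant in the conclusion of Lemma 9. Put $\theta(m)=9m/(c_3\varepsilon N)$, and choose an integer $m_0\ge1$ with $2e^{-m_0}\le\varepsilon$. By Lemmas 3 and 6, with probability at least $1-4\varepsilon$, the simplex is typical, (15) holds, and

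$$\mu\big(K^{\theta(m)}\setminus K_{\tau(\theta(m))+m}\big)\le8m/(\varepsilon N)$$

for every integer $m\ge m_0$ with $\theta(m)\le1$. We work on this event.

For each such $m$, Lemma 9 gives $\mu(K^{\theta(m)}\setminus K_{T+1})\ge9m/(\varepsilon N)$. Therefore, $\tau=\tau(\theta(m))$ satisfies $\tau+m\le T$. By monotonicity and (11),

$$g_{T-m}\le g_\tau\le C\theta_\tau^3\le C(m/N)^3.$$

The bound $g_{T-m}\le C(m/N)^3$ extends to $1\le m<m_0$ by monotonicity. For $m\le T$ with $\theta(m)>1$, it follows from (10). Together with (11), this proves

$$c\Big(\frac{T-k}N\Big)^3\le g_k\le C\Big(\frac{T-k}N\Big)^3,\qquad0\le k\le T.\tag{19}$$

Assertion (6) was proved in Lemma 4. Since

$$\Delta_k=\frac{g_k}{\|v^k\|(\|v^k\|+\|v^*\|)},$$

assertion (7) follows from (6), (10), (11), and (19).

The same identity gives

$$\frac{\Delta_{k+1}}{\Delta_k}\le\frac{g_{k+1}}{g_k}\cdot\frac{\|v^k\|}{\|v^{k+1}\|}.$$

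Both factors are at most 1. By (12) and (19), the first is at most $1-c/(T-k)$. If $k+1\le T-k$, then $g_k\ge c$, so $\|v^{k+1}\|^2-\|v^k\|^2\ge c/N$. By (11), the second factor is then at most $1-c/(k+1)$. This proves (8). Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

## 5. COMPARISON WITH NUMERICAL EXPERIMENTS

The tests in [1] use $N=n-1$ vertices in $\mathbb R^n$. Their first $N$ coordinates are uniform on $[-\sigma/2,\sigma/2]$, and the last is uniform on $[\delta,\delta+\sigma^{-1}]$. Multiplying all vertices by $\sqrt{12}/\sigma$ changes neither the bases nor $\Delta_k$. The resulting simplex satisfies Definition 1 whenever

$$\sqrt{12}\,\big(|\delta|/\sigma+\sigma^{-2}\big)\le1.$$

This includes all $\sigma^2\ge10$ and $|\delta|\le1/2$, and hence the values $\sigma^2=10,\,1000,\,10\,000$ and $\delta=0.001$ used there. The constants in Theorem 1 are the same throughout this range, in agreement with the observed insensitivity to scaling.

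The ratios $\rho_k=\Delta_{k+1}/\Delta_k$ plotted in [1] can now be described.

**Corollary 1.** *On the event of Theorem 1, for large $N$ and with constants of the same kind:*

(i) *uniformly over $0\le j<l<T$,*

$$\sum_{k=j}^{l-1}\ln\frac1{\rho_k}=\sum_{k=j}^{l-1}\Big(\frac1{2(k+1)}+\frac3{T-k}\Big)+O(1);$$

(ii) *the best factor valid for the whole run satisfies $1-C/N\le\max_k\rho_k\le1-c/N$;*

(iii) *if $CN^{-3}\le\eta\le1$, then the number of iterations remaining when $\Delta_k\le\eta$ first holds is of exact order $N\eta^{1/3}$.*

**Proof.** For (i), take logarithms in (7) and compare them with harmonic sums. The upper bound in (ii) follows from (8). The lower bound follows from (i) with $j=\lfloor T/4\rfloor$ and $l=\lfloor T/2\rfloor$.

For (iii), let $k$ be the first index with $\Delta_k\le\eta$. Then (7) gives $T-k\le CN\eta^{1/3}$. The reverse estimate is immediate if $k\le T/2$. Otherwise, it follows from $\Delta_{k-1}>\eta$ and (7). ∎

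The two terms in (i) account for the accelerations at the beginning and end of the run. Between them, the average factor is $1-\Theta(1/N)$. In particular, a fixed value such as the 0.95 reported in [1] cannot persist as the dimension grows. Our constants are not sharp enough to predict the value at a given dimension.

The exponent 3 is not a consequence of finite termination alone. If the vertices are orthonormal, then $\Delta_k=\sqrt{N/(k+1)}-1$, which vanishes linearly in $T-k$. For a random simplex, the cube reflects the nearly degenerate vertices that the method still has to find.

Theorem 1 concerns the most-violated-vertex rule and determines the curve up to constant factors. Whether $T/N$ converges, and whether the rescaled curve has a deterministic limit, remain open.
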